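# Minimax Regret of Reinforcement Learning with Iterated Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse reinforcement learning (RL) is often formulated by applying a coherent risk measure at every step of the Bellman recursion. Existing regret analyses need a Lipschitz risk measure or a simulator, and their upper and lower bounds do not match even for conditional value-at-risk (CVaR). We determine the minimax regret, up to logarithmic factors, for every law-invariant coherent risk measure. Starting from the supremal visitation ratio of He et al. (2025), we define a *visitation modulus* $\Omega_h$, a function of one variable that depends only on the risk measure. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, a single algorithm has regret
$$\widetilde O\big(HK\,\Omega_{H-1}(HSA/K)\big),$$
with no burn-in cost and no assumption on the dynamics. A matching lower bound holds whenever $H\ge3$ and $S\ge 2H\ln(HK)$. For iterated CVaR at level $\alpha$, four states suffice, and the minimax regret is $\widetilde\Theta(\min\{HK,\sqrt{H^3SAK/\alpha^{H-1}}\})$. We also characterize the risk measures that admit sublinear regret.

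## 1 Introduction

An iterated risk criterion replaces the expectation over the next state by a risk measure (Ruszczyński, 2010). It is time-consistent and penalizes danger at every stage of a decision process.

Du et al. (2023) studied online learning under iterated CVaR. They proved a worst-case regret bound $\widetilde O(S\sqrt{H^3AK/\alpha^{H+1}})$ and, up to factors of $H$, a lower bound of order $\sqrt{AK/\alpha^{H-1}}$. Later work covers optimized certainty equivalents (Xu et al., 2023) and Lipschitz risk measures (Liang and Luo, 2024). These upper bounds remain linear in $S$, and the minimax rate has stayed open. Standard measures such as higher-moment risk and entropic value-at-risk fall outside these analyses.

Our starting point is an idea of He et al. (2025) from off-dynamics RL. The errors of an optimistic learner accumulate along a worst-case transition kernel, while its data arrive along the nominal kernel. They assume that the ratio of the two visitation measures is at most $C_{vr}$ and show that the price is $\sqrt{C_{vr}}$. Their lower bound hides a bandit in a state that is rare nominally and common in the worst case.

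By duality, a coherent risk measure also produces a worst-case kernel. However, the supremum of the ratio can be infinite for problems that have $\sqrt K$ regret. We therefore measure the ratio at the scale that $K$ episodes can resolve, and use it to answer the question:

<p align="center"><i>Given a coherent risk measure, what is the minimax regret of learning under its iterate?</i></p>

We make three contributions.

- We give an algorithm, Tail-Shifted Value Iteration (TSVI), that needs no risk-specific bonus. Its regret is $\widetilde O(HK\,\Omega_{H-1}(HSA/K))$ for every law-invariant coherent risk measure and every $K$.
- We prove a matching lower bound for each such measure. For CVaR, this settles the dependence on all of $S,A,H,K,\alpha$.
- We show that sublinear regret is possible exactly when the risk of an event vanishes with its probability. The rate is $K^{1-1/r}$ for higher-moment risk of order $r\ge2$, and $K/\log K$ for entropic value-at-risk.

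**Notations.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. For a confidence level $\delta\in(0,1]$, let
$$\iota=2\ln(8HSAK/\delta),\qquad L=2+\lfloor\log_2K\rfloor\le\iota .$$
The symbols $\widetilde O$ and $\widetilde\Theta$ hide absolute constants and powers of $\iota$, and nothing that depends on the risk measure. The *angle* of $p\in[0,1]$ is $\theta(p)=\arcsin\sqrt p$.

## 2 Related Work

**Iterated risk measures.** The closest work is Du et al. (2023), whose analysis already compares a CVaR-distorted visitation measure with the nominal one. Chen et al. (2024) extend it to function approximation. Lam et al. (2023) treat coherent measures using a weak simulator. Ruszczyński and Zhang (2026) obtain regret $O(d^{3/2}HN^{H-1}\sqrt K)$ for mini-batch measures with $d$ features and batch size $N$. Deng et al. (2025) and Mortensen and Talebi (2026) study sample complexity with a generative model, where exploration is not needed. Static CVaR, applied once to the total return, is a different objective (Wang et al., 2023; Chen, 2026).

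**Robust MDPs.** The duality between iterated risk and rectangular robustness is classical (Ruszczyński, 2010; Osogami, 2012). He et al. (2025) treat three divergences under a bounded visitation ratio, and their bounds match in $C_{vr}$ and $K$. We place no condition on the MDP and derive the complexity from the risk measure.

**Techniques.** Optimism through a shifted distribution function appears in Keramati et al. (2020) and Liang and Luo (2024). Our union bound over doubling schedules is adapted from Zhang et al. (2024). We use a total-variance argument in the spirit of Azar et al. (2017), and the waiting states of Domingues et al. (2021). For a single distortion, the profile $\Gamma_h$ below is the analogue of a composed trade-off function in differential privacy (Dong et al., 2022).

## 3 Preliminaries

**Coherent risk measures.** Let $\Phi$ be any nonempty family of concave nondecreasing functions $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. For a finitely supported cost $X\ge0$, set
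$$\sigma(X)=\sup_{\varphi\in\Phi}\int_0^\infty\varphi\big(\Pr(X>u)\big)\,du. \tag{1}$$
Every law-invariant coherent risk measure has this form (Kusuoka, 2001; Föllmer and Schied, 2016, Chapter 4). CVaR corresponds to $\varphi(p)=\min\{p/\alpha,1\}$.

We write $\sigma_P$ to specify the underlying law, and $\sigma[p]$ for the value of (1) on a tail function $p(u)$. The risk of an event of probability $p$ is $g(p)=\sup_\varphi\varphi(p)$.

We say that $Q$ is *dominated* by $P$ if $\mathbb E_QX\le\sigma_P(X)$ for all $X\ge0$. This implies $Q\ll P$. We use three standard facts from the same references.

- **(R1)** $\sigma$ is monotone, subadditive and positively homogeneous. Also $\sigma(X+c)=\sigma(X)+c$ and $\sigma(X)\ge\mathbb EX$.
- **(R2)** For $P$ and $X$ on a finite set, some $Q$ dominated by $P$ satisfies $\mathbb E_QX=\sigma_P(X)$.
- **(R3)** $\sigma(X)\ge\sigma(\mathbb E[X\mid Z])$ for every random variable $Z$.

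**Iterated-risk MDP.** There are $S$ states, $A\ge2$ actions and $H\ge2$ steps. The costs $c_h(s,a)\in[0,1]$ are known, and the kernels $P_1,\dots,P_{H-1}$ are unknown. For a deterministic Markov policy $\pi$, with $a=\pi_h(s)$, define
$$V_H^\pi(s)=c_H(s,a),\qquad V_h^\pi(s)=c_h(s,a)+\sigma_{P_h(\cdot|s,a)}(V_{h+1}^\pi).$$
The optimal value $V_h^*$ satisfies the same recursion with a minimum over $a$. Rewards $r$ are covered by taking $c=1-r$.

**Learning Goal.** In episode $k$, the learner sees an initial state $s_1^k$, chooses a deterministic Markov policy $\pi^k$, possibly at random, and observes a trajectory under $P$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^{\pi^k}(s_1^k)-V_1^*(s_1^k)\big].$$
We write $\mathfrak R_\sigma$ for the minimax expected regret at the given $S,A,H,K$. Our lower bounds use a fixed initial state.

## 4 Tail-Shifted Value Iteration (TSVI)

Let $\psi_t(p)=\sin^2\big((\theta(p)-t)_+\big)$. This nondecreasing map lowers the angle of $p$ by $t$.

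> **Algorithm 1 (TSVI).** In episode $k=1,\dots,K$:
>
> 1. Set $U_H^k(s,a)=c_H(s,a)$. Throughout, $U_h^k(s)=\min_aU_h^k(s,a)$.
> 2. For $h=H-1,\dots,1$ and each triple $z=(h,s,a)$, let $N_z^k$ be the number of earlier visits to $z$.
>    - If $N_z^k=0$, set $\bar N_z^k=0$ and $U_h^k(s,a)=c_h(s,a)$.
>    - Otherwise, let $\bar N_z^k$ be the largest power of two that is at most $N_z^k$. Let $\widehat P$ be the empirical law of the first $\bar N_z^k$ successors of $z$, and set
> $$\tilde p(u)=\psi_{\sqrt{\iota/\bar N_z^k}}\big(\widehat P(U_{h+1}^k>u)\big),\qquad U_h^k(s,a)=c_h(s,a)+\sigma[\tilde p].$$
> 3. Play $\pi_h^k(s)\in\arg\min_aU_h^k(s,a)$ and record the trajectory.

**Algorithm Interpretation.** The angle of an empirical frequency fluctuates by about $\bar N^{-1/2}$, whatever the true probability is. Thus $\tilde p$ is an optimistic tail that stays accurate on rare events. It is the tail of a law with at most $S+1$ atoms, so an episode needs at most $HSA$ evaluations of $\sigma$ on such laws. By induction, $0\le U_h^k\le H-h+1$.

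## 5 Theoretical Results

### 5.1 The Visitation Modulus

An *$h$-step pair* $(P,Q)$ consists of two laws of a finite-valued sequence $(Z_1,\dots,Z_h)$, specified by their conditional kernels. After every history, the kernel of $Q$ must be dominated by that of $P$. By (R2) and backward induction, $\max_Q\mathbb E_QX$ is the iterated risk of $X$ under $P$.

**Definition 5.1 (Visitation profile and modulus).** With suprema taken over all $h$-step pairs, events $E$ and functions $X$, let
$$\Gamma_h(p)=\sup\{Q(E):P(E)\le p\},$$
$$\Omega_h(x)=\sup\{\mathbb E_QX:\ 0\le X\le1,\ \mathbb E_PX^2\le x\}.$$

Here $\Gamma_h(p)/p$ is the supremal visitation ratio at scale $p$, and $\Gamma_1=g$. The modulus $\Omega_h(x)$ is the largest effect on the objective of an error whose nominal mean square is $x$. By Lemma A.1, it obeys the one-dimensional recursion
$$\Omega_0(x)=\min\{1,\sqrt x\},\qquad\Omega_{h+1}(x)=\sup\{\sigma(\Omega_h(Y)):Y\ge0,\ \mathbb EY\le x\}.$$

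**Proposition 5.2 (Examples).** Let $h\ge1$.

(a) For CVaR at level $\alpha$, $\Omega_h(x)=\min\{1,\sqrt{x/\alpha^h}\}$.

(b) If $\mu=\sup_X\sigma(X)^2/\mathbb EX^2$ is finite, then $\Omega_h(x)\le\sqrt{\mu^hx}$, with asymptotic equality as $x\to0$.

(c) For higher-moment risk $\sigma(X)=\min_\eta\{\eta+b\|(X-\eta)_+\|_r\}$ with $b,r\ge2$, $\Omega_h(x)$ is within a factor of two of $\min\{1,b^hx^{1/r}\}$.

(d) For entropic value-at-risk $\sigma_P(X)=\sup\{\mathbb E_QX:\mathrm{KL}(Q\|P)\le\rho\}$ and $x<1$,
$$\min\Big\{1,\frac{\rho}{\ln(1/x)}\Big\}\le g(x)\le\Omega_h(x)\le x^{1/4}+\frac{2(h\rho+\ln2)}{\ln(1/x)}.$$

### 5.2 Regret Bounds for General Coherent Risk Measures

**Theorem 5.3 (Regret upper bound).** For every $\sigma$ of the form (1) and every MDP, with probability at least $1-\delta$, TSVI satisfies
$$\mathrm{Regret}(K)\lesssim\min\{H,\iota^3\}\cdot HK\,\Omega_{H-1}\Big(\frac{\iota^3HSA}K\Big)\le\iota^{9/2}HK\,\Omega_{H-1}\Big(\frac{HSA}K\Big).$$

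**Theorem 5.4 (Regret lower bound).** Let $H\ge3$ and $S\ge2H\ln(HK)$. For every $\sigma$ of the form (1),
$$\mathfrak R_\sigma\gtrsim L^{-6}HK\,\Omega_{H-1}(HSA/K).$$

**Remark 5.5.** Take $\delta=1/K$. The failure event then adds at most $H$ to the expected regret. Under the conditions of Theorem 5.4, we conclude that
$$\mathfrak R_\sigma=\widetilde\Theta\big(HK\,\Omega_{H-1}(HSA/K)\big).$$
The constants are absolute, so $\sigma$ may vary with the other parameters. For $\sigma=\mathbb E$, this is the risk-neutral rate $\min\{HK,\sqrt{H^3SAK}\}$ of Zhang et al. (2024).

### 5.3 Regret Bounds for Specific Risk Measures

The next two results need only four states.

**Corollary 5.6 (Iterated CVaR).** For all $\alpha\in(0,1]$, $H\ge3$, $S\ge4$, $A\ge2$ and $K\ge1$,
$$\mathfrak R_\sigma=\widetilde\Theta\Big(\min\Big\{HK,\sqrt{H^3SAK/\alpha^{H-1}}\Big\}\Big).$$

**Corollary 5.7 (Learnability).** Fix $\sigma$, $H\ge3$, $S\ge4$ and $A\ge2$, and let $K\to\infty$. Then $\mathfrak R_\sigma=o(K)$ if and only if $g(p)\to0$ as $p\downarrow0$. For higher-moment risk with $b,r\ge2$, $\mathfrak R_\sigma$ has order $K^{1-1/r}$ up to logarithmic factors. For entropic value-at-risk with $\rho>0$, it has order exactly $K/\log K$.

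**Remark 5.8.** Corollary 5.6 improves the worst-case upper bound of Du et al. (2023) by a factor $\sqrt S/\alpha$ and shows that no further polynomial improvement is possible.

## 6 Conclusion

Measuring the visitation ratio scale by scale gives a single function that determines the minimax regret of iterated coherent risk up to logarithmic factors. One algorithm attains this rate for all law-invariant coherent measures. For general $\sigma$, our matching lower bound needs $S\ge2H\ln(HK)$, and we do not determine the rate for smaller state spaces. Convex measures that are not positively homogeneous are also outside our results.

## A Proofs of Results on the Visitation Modulus

**Lemma A.1 (Basic properties).** Let $h,j\ge0$, $x>0$ and $p\in(0,1]$.

(i) $\Omega_{h+j}(x)=\sup\mathbb E_Q\Omega_j(Y)$, over $h$-step pairs and $Y\ge0$ with $\mathbb E_PY\le x$. The same identity holds for $\Gamma$, with $Y\in[0,1]$ and $\Gamma_0(y)=\mathbf 1\{y=1\}$.

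(ii) Both functions are nondecreasing in $h$ and in their argument. For $\lambda\ge1$, $\Omega_h(\lambda x)\le\sqrt\lambda\,\Omega_h(x)$, and hence $\Omega_h(y)\le(1+y/x)\Omega_h(x)$. For $h\ge1$, $\Gamma_h(p)\ge p$ and $\Gamma_h(y)\le(1+y/p)\Gamma_h(p)$.

(iii) $\Gamma_h(p)\,\Omega_j(x/p)\le\Omega_{h+j}(x)$. Conversely, if $x\in[1/K,1]$, then some $p\in[x,1]$ satisfies $\Omega_{h+j}(x)\le2L\,\Gamma_h(p)\,\Omega_j(x/p)$.

*Proof.* (i) For "$\ge$", attach a nearly optimal $j$-step pair to each history of length $h$. For "$\le$", take $Y=\mathbb E_P[X^2\mid Z_{1:h}]$ or $Y=P(E\mid Z_{1:h})$.

(ii) Adding a trivial step gives monotonicity in $h$. Dividing $X$ by $\sqrt\lambda$ gives the bound on $\Omega_h$, and taking $Q=P$ gives $\Gamma_h(p)\ge p$.

For the last claim, use the one-step recursion in (i) and multiply $Y$ by an independent Bernoulli($\beta$) variable. Since $\varphi(\beta u)\ge\beta\varphi(u)$, we get $\Gamma_h(\beta y)\ge\beta\Gamma_h(y)$. Take $\beta=p/y$ when $y>p$.

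(iii) The first claim is (i) with $Y=(x/p)\mathbf 1_E$. For the second, let $i_0=\lfloor\log_2(1/x)\rfloor<L$. Because $\Omega_j=1$ on $[1,\infty)$,
$$\Omega_j(Y)\le\Omega_j(2x)+\sum_{i=1}^{i_0}\Omega_j(2^{i+1}x)\mathbf 1\{Y>2^ix\}.$$
Markov's inequality gives $Q(Y>2^ix)\le\Gamma_h(2^{-i})$. Therefore $\Omega_{h+j}(x)\le2\sum_{i=0}^{i_0}\Gamma_h(2^{-i})\Omega_j(2^ix)$. Take the largest term. ∎

The next lemma shows that a $1/L$ fraction of the steps can be removed at logarithmic cost. It gives the sharp dependence on $H$ in both theorems.

**Lemma A.2 (Deleting steps).** If $h\ge mL$ and $x\ge1/K$, then $\Omega_h(x)\le8L^2\,\Omega_{h-m}(x)$.

*Proof.* We may assume $m\ge1$ and $x\le1$. By Lemma A.1(iii) with $j=0$, it suffices to show that $\Gamma_h(p)\le4L\,\Gamma_{h-m}(p)$ for $p\ge1/K$.

Take an $h$-step pair and an event with $P(E)\le p$, and let $q=Q(E)$. If $q\le2p$, then $q\le2\Gamma_{h-m}(p)$. Otherwise let $R=q/(2p)\in(1,K]$ and $M=dQ/dP$. Since $Q(E,\,M<R)\le Rp=q/2$, we have $Q(M\ge R)\ge q/2$.

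Split the steps into $L$ consecutive blocks of length at least $m$, and factor $M=M_1\cdots M_L$ accordingly. When $M\ge R$, deleting the smallest factor leaves a product of at least $R^{1-1/L}\ge R/2$. So for some $i$, the event $E_i=\{\prod_{l\ne i}M_l\ge R/2\}$ satisfies
$$q_i:=Q(E_i)\ge q/(2L).$$

Let $P'$ use the kernels of $Q$ in block $i$ and those of $P$ elsewhere. Then $dQ/dP'=\prod_{l\ne i}M_l$, so $P'(E_i)\le2q_i/R=4pq_i/q$.

If $i>1$, merge block $i$ into the preceding step. Domination is preserved by (R3), so $(P',Q)$ is a pair with at most $h-m$ steps. If $i=1$, it is such a pair conditionally on the first block, which has the same law under $P'$ and $Q$. In both cases, the affine bound in Lemma A.1(ii) gives
$$q_i\le\Big(1+\frac{P'(E_i)}p\Big)\Gamma_{h-m}(p)\le\Big(1+\frac{4q_i}q\Big)\Gamma_{h-m}(p).$$
Hence $q\le(q/q_i+4)\Gamma_{h-m}(p)\le4L\,\Gamma_{h-m}(p)$. ∎

**Lemma A.3 (Long horizons).** Suppose $\Omega_n(1/K)\le1/2$, and let $\kappa=\iota/n$. Then $0\le\theta(g(p))-\theta(p)\le\sqrt\kappa$ for all $p$. Moreover, if $Q$ is dominated by $P$, then $|\theta(Q(E))-\theta(P(E))|\le\sqrt\kappa$ for every event $E$.

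*Proof.* Let $\Delta=\theta(g(p))-\theta(p)\ge0$. By (R2), the $n$-fold products of Bernoulli($p$) and Bernoulli($g(p)$) form an $n$-step pair. Let $M$ be their likelihood ratio.

We have $P(M\ge K)\le1/K$, so $Q(M\ge K)\le\Omega_n(1/K)\le1/2$. By Lemma D.1,
$$\tfrac12\le\mathbb E_P[M\mathbf 1\{M<K\}]\le\sqrt K\,\mathbb E_P\sqrt M=\sqrt K\cos^n\Delta\le\sqrt K\,e^{-n\Delta^2/2}.$$
Thus $\Delta^2\le\ln(4K)/n\le\kappa$. For the second claim, apply $Q(E)\le g(P(E))$ to $E$ and its complement, and use $\theta(1-p)=\pi/2-\theta(p)$. ∎

**Proof of Proposition 5.2.** (a) Domination gives $dQ/dP\le\alpha^{-h}$, so $(\mathbb E_QX)^2\le\mathbb E_QX^2\le x/\alpha^h$. Since $g(\alpha)=1$, a run of $h$ successes of probability $\alpha$ shows that $\Gamma_h(\alpha^h)=1$. Lemma A.1(iii) then gives the reverse inequality.

(b) Iterating $\sigma(X)\le\sqrt\mu\|X\|_2$ gives the upper bound. For the converse, multiply $h$ independent copies of a nearly extremal variable and scale the product to have second moment $x$. For small $x$, the result is at most one.

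(c) Taking $\eta=0$ and iterating gives $\mathbb E_QX\le b^h\|X\|_r\le b^hx^{1/r}$.

By Hölder's inequality, $\sigma(X)\ge\mathbb E[\xi X]$ for every density with $\|\xi\|_{r/(r-1)}\le b$. If $\Pr(E)=p$, the density $1-\lambda+\lambda\mathbf 1_E/p$ has norm at most $1-\lambda+\lambda p^{-1/r}$. Hence $g(b^{-r})=1$ and $g(p)\ge\min\{1,(b-1)p^{1/r}\}$. It follows that
$$\Omega_h(x)\ge\Omega_1(xb^{r(h-1)})\ge\min\{1,(b-1)b^{h-1}x^{1/r}\}.$$

(d) For $q\ge x$, the binary divergence satisfies $\mathrm{kl}(q,x)\le q\ln(1/x)$. This gives the bound on $g$, and $g\le\Omega_h$ follows by taking $X$ to be an indicator.

The chain rule gives $\mathrm{KL}(Q\|P)\le h\rho$ for every $h$-step pair. By data processing, $Q(E)\le(h\rho+\ln2)/\ln(1/P(E))$. Apply this to $E=\{X>x^{1/4}\}$, for which $P(E)\le\sqrt x$. ∎

## B Proof of the Regret Upper Bound

### B.1 Optimism and Concentration

Draw in advance an independent list of $K$ successors for each triple $z=(h,s,a)$, and reveal one entry per visit. Let $\widehat P_{z,N}$ be the empirical law of the first $N$ entries. For a function $V$ on states, define
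$$\mathrm{dev}(z,N,V)=N\sup_u\big[\theta(\widehat P_{z,N}(V>u))-\theta(P_z(V>u))\big]^2,$$
with $\mathrm{dev}(z,0,V)=0$. A fixed $V$ has at most $S$ nontrivial level sets. By Lemma D.1,
$$\Pr\big(\mathrm{dev}(z,N,V)\ge t\big)\le2Se^{-t}. \tag{2}$$

**Lemma B.1 (Optimism).** With probability at least $1-\delta/3$, $U_h^k(s)\le V_h^*(s)$ for all $k,h,s$.

*Proof.* By (2) and a union bound, with this probability $\mathrm{dev}(z,N,V_{h+1}^*)\le\iota$ for all $z$ and all $N\le K$. The claim holds at step $H$. If $U_{h+1}^k\le V_{h+1}^*$, then at a visited triple,
$$\tilde p(u)\le\psi_{\sqrt{\iota/\bar N_z^k}}\big(\widehat P(V_{h+1}^*>u)\big)\le P_z(V_{h+1}^*>u).$$
At an unvisited triple, the algorithm uses $\tilde p=0$. Formula (1) is monotone in the tail, so $U_h^k\le V_h^*$. ∎

**Lemma B.2 (Total width).** With probability at least $1-2\delta/3$, there are numbers $y_z^k>0$ with the following properties.

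(i) The tail $\tilde p$ used at $z$ in episode $k$ satisfies $|\theta(\tilde p(u))-\theta(P_z(U_{h+1}^k>u))|\le\sqrt{y_z^k}$ for all $u\ge0$.

(ii) $\sum_k\sum_zd_z^ky_z^k\lesssim\iota^3HSA$, where $d_z^k$ is the probability that $\pi^k$ visits $z$ from $s_1^k$ under $P$.

*Proof.* A *schedule* is a deterministic array $(\bar N_z^k)_{z,k}$ that is nondecreasing in $k$ and whose entries are zero or powers of two up to $K$. It is determined by the first episode, if any, in which each triple reaches each power. So there are at most $(K+1)^{HSAL}$ schedules.

Fix a schedule, and run the backward recursion of TSVI with its counts on the pre-drawn lists. The resulting $U_{h+1}^k$ depends only on lists at steps later than $h$. Let
$$W_z=\max_k\mathrm{dev}(z,\bar N_z^k,U_{h+1}^k).$$
Conditionally on the later lists, the variables $W_z$ at step $h$ are independent. By (2), each exceeds $\ln(2SK)+t$ with probability at most $e^{-t}$. Thus each $e^{W_z/2}$ has conditional mean at most $\sqrt{8SK}$.

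Integrating out steps $1,2,\dots$ in order gives $\mathbb E\exp(\sum_zW_z/2)\le(8SK)^{HSA/2}$. Markov's inequality and a union bound show that, with probability at least $1-\delta/3$,
$$\sum_zW_z\lesssim\iota^2HSA$$
for all schedules, including the realized one.

For the realized schedule, set $y_z^k=4(\iota+W_z)/(N_z^k+1)$. If $N_z^k\ge1$, then $\bar N_z^k\ge(N_z^k+1)/2$, and (i) follows from the triangle inequality. If $N_z^k=0$, then $y_z^k\ge(\pi/2)^2$ and (i) is trivial.

By Lemma D.3, with probability at least $1-\delta/3$, every $z$ satisfies
$$\sum_k\frac{d_z^k}{N_z^k+1}\le2\sum_k\frac{\mathbf 1\{z\text{ is visited in episode }k\}}{N_z^k+1}+2\ln\frac{3HSA}\delta\lesssim\iota.$$
Multiplying by $4(\iota+W_z)$ and summing over $z$ proves (ii). ∎

### B.2 The Error in One Episode

Fix a run on which Lemma B.2 holds, and fix an episode. We drop the index $k$ and write $n=H-1$. The functions $U_h$, the policy $\pi$ and the widths are now deterministic. Expectations below refer to a fresh trajectory $(s_1,\dots,s_H)$ of $\pi$. Let $y_h$ be the width at $(h,s_h,\pi_h(s_h))$, and let $Y=\sum_{h=1}^ny_h$.

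**Lemma B.3.** If $x\ge\max\{\mathbb E_PY,1/K\}$, then
$$V_1^\pi(s_1)-U_1(s_1)\lesssim\min\{H,\iota^3\}\,H\,\Omega_n(x).$$

*Proof.* **Step 1: passing to the worst-case kernel.** By (R2), choose at each state a dominated kernel $Q_h$ with $\mathbb E_{Q_h}V_{h+1}^\pi=\sigma_{P_h}(V_{h+1}^\pi)$. Then $(P,Q)$ is an $n$-step pair.

At state $s_h$, let $p(u)$ and $q(u)$ be the tails of $U_{h+1}$ under $P_h$ and $Q_h$. Let $\tilde p(u)$ be the tail used by TSVI. All three vanish for $u\ge H$. Define
$$e_h=V_h^\pi-U_h,\qquad \ell_h=\sigma[p]-\sigma[\tilde p].$$
Since $\sigma[p]\ge\mathbb E_{Q_h}U_{h+1}$,
$$e_h\le\ell_h+\mathbb E_{Q_h}e_{h+1},\qquad e_H=0,\qquad e_h\le H. \tag{3}$$

**Step 2: the bound with factor $H$.** Consider a level $u$ with $\tilde p<p$. Lemma D.1 gives $1-\tilde p/p\le\min\{1,2\sqrt{y_h/p}\}$. By concavity and Lemma A.1(iii), every $\varphi\in\Phi$ satisfies
$$\varphi(p)-\varphi(\tilde p)\le g(p)\min\{1,2\sqrt{y_h/p}\}\le2\Omega_1(y_h).$$
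At all other levels, the left side is nonpositive. Hence $\ell_h\le2H\Omega_1(y_h)$.

The width $y_h$ depends only on the first $h-1$ transitions. By Lemma A.1(i), $\mathbb E_Q\Omega_1(y_h)\le\Omega_h(x)$. Unrolling (3) gives $e_1\le2nH\Omega_n(x)$.

This proves the lemma when $n<4\iota$. If $\Omega_n(1/K)>1/2$, the lemma follows from $e_1\le H$. So assume that $n\ge4\iota$ and that Lemma A.3 applies, with $\kappa=\iota/n$. Set $m=\lfloor1/(4\kappa)\rfloor\ge1$. It remains to prove $e_1\lesssim\iota^3H\Omega_n(x)$.

**Step 3: a finer local bound.** Define
$$I_h=\int_0^H\sqrt{p(u)(1-p(u))}\,du,\qquad D_h(t)=2tI_h+Ht^2.$$
By Lemma D.1, a function whose angle is everywhere within $t$ of $\theta(p)$ is within $D_h(t)$ of $p$ in $L^1[0,H]$.

The function $\varphi(p)-p$ is concave, nonnegative and zero at zero. Thus, where $\tilde p<p$,
$$\varphi(p)-\varphi(\tilde p)\le(p-\tilde p)+(g(p)-p)\min\{1,2\sqrt{y_h/p}\}.$$
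Lemma A.3 gives $g(p)\le(\sqrt p+\sqrt\kappa)^2$. We bound the last term in two cases.

- If $p\ge\kappa$, then $g(p)-p\le3\sqrt{p\kappa}$, so the term is at most $6\sqrt{\kappa y_h}$.
- If $p<\kappa$, then $mg(p)\le1$. Consider the event of at least one success in $m$ independent trials of probability $p$. Its probability is at most $mp$, and its iterated risk is $1-(1-g(p))^m\ge mg(p)/2$. So $g(p)\le2\Gamma_m(mp)/m$. By Lemma A.1(iii), the term is at most $4\Omega_m(my_h)/m$.

Integrating over $u$ yields
$$\ell_h\le2I_h\sqrt{y_h}+Hy_h+6H\sqrt{\kappa y_h}+\frac{4H}m\Omega_m(my_h). \tag{4}$$

**Step 4: total variance under $Q$.** Let $\tau$ be the first $h$ with $y_1+\dots+y_h>1$, and let $\tau=H$ if there is none. This is a stopping time, and $\sum_{h<\tau}(y_h+\kappa)\le2\iota$. We claim that, for every history $s_{1:j}$,
$$w:=\mathbb E_Q\Big[\sum_{j\le h<\tau}I_h^2\;\Big|\;s_{1:j}\Big]\lesssim H^2\iota^3. \tag{5}$$

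Let $v_h=\mathrm{Var}_{Q_h}(U_{h+1})$. By Lemma A.3, the angles of $p$ and $q$ differ by at most $\sqrt\kappa$. Lemmas D.1 and D.2 therefore give
$$I_h\le H\sqrt\kappa+1+\sqrt{\iota v_h}. \tag{6}$$

The angles of both $g(\tilde p)$ and $q$ are within $\sqrt{y_h}+\sqrt\kappa$ of $\theta(p)$. Since $U_h\le1+\int g(\tilde p(u))\,du$,
$$(U_h-\mathbb E_{Q_h}U_{h+1})_+\le1+2D_h(\sqrt{y_h}+\sqrt\kappa).$$
We also have
$$v_h\le\big(\mathbb E_{Q_h}U_{h+1}^2-U_h^2\big)+2H(U_h-\mathbb E_{Q_h}U_{h+1})_+.$$
Sum over $j\le h<\tau$ and take conditional expectations. The first terms telescope to at most $H^2$. Applying Cauchy–Schwarz to the others gives
$$\mathbb E_Q\Big[\sum_{j\le h<\tau}v_h\;\Big|\;s_{1:j}\Big]\lesssim H^2\iota+H\sqrt{\iota w}.$$
With (6), this yields $w\lesssim H^2\iota^2+H\iota^{3/2}\sqrt w$, which proves (5).

**Step 5: summing the local errors.** Stopping (3) at $\tau$ gives
$$e_1\le\mathbb E_Q\sum_{h<\tau}\ell_h+H\,Q(Y>1).$$
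By Lemma A.1(i), $Q(Y>1)\le\mathbb E_Q\Omega_0(Y)\le\Omega_n(x)$. We now treat the terms of (4).

For $i\ge0$, let segment $i$ consist of the steps with $y_1+\dots+y_h\in(2^{-i-1},2^{-i}]$. These segments partition the steps before $\tau$. Segment $i$ begins at a stopping time, has total width at most $2^{-i}$, and is empty unless $Y>2^{-i-1}$. Applying (5) and Cauchy–Schwarz at the start of each segment,
$$\mathbb E_Q\sum_{h<\tau}I_h\sqrt{y_h}\lesssim H\iota^{3/2}\sum_{i\ge0}2^{-i/2}Q(Y>2^{-i-1})\lesssim H\iota^{3/2}\,\mathbb E_Q\Omega_0(Y).$$

For the two middle terms, on every trajectory,
$$\sum_{h<\tau}y_h\le\Omega_0(Y),\qquad\sum_{h<\tau}\sqrt{\kappa y_h}\le\sqrt\iota\,\Omega_0(Y).$$

For the last term, Lemma A.1(i) and (ii) give
$$\frac1m\sum_{h=1}^n\mathbb E_Q\Omega_m(my_h)\le\frac1m\sum_{h=1}^n\Big(1+\frac{m\,\mathbb E_Py_h}x\Big)\Omega_{n+m}(x)\le\Big(\frac nm+1\Big)\Omega_{n+m}(x).$$
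Here $n/m\le8\iota$ and $n+m\ge mL$. By Lemma A.2, the right side is $\lesssim\iota^3\Omega_n(x)$. Adding the four contributions finishes the proof. ∎

### B.3 Proof of Theorem 5.3

Work on the events of Lemmas B.1 and B.2. Let $x_k=\sum_zd_z^ky_z^k$ and $\bar x=\iota^3HSA/K$, so that $\sum_kx_k\lesssim K\bar x$. Use optimism, and apply Lemma B.3 with $x=x_k+\bar x$. By Lemma A.1(ii),
$$\mathrm{Regret}(K)\lesssim\min\{H,\iota^3\}H\sum_k\Big(1+\frac{x_k}{\bar x}\Big)\Omega_{H-1}(\bar x)\lesssim\min\{H,\iota^3\}HK\,\Omega_{H-1}(\bar x).$$
The second inequality of the theorem also follows from Lemma A.1(ii). ∎

## C Proofs of the Regret Lower Bounds

An *$(h,p,\gamma)$-amplifier* is a time-inhomogeneous Markov chain with a fixed initial state, $h$ transitions and a target set of final states. The indicator of the target must have mean at most $p$ and iterated risk at least $\gamma$. An amplifier plays the role of the rare transition in the construction of He et al. (2025).

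### C.1 Supporting Lemmas

**Lemma C.1 (Small amplifiers).** For $h\ge1$ and $p\in(0,1]$, there is an $(h,6p,\Gamma_h(p)/2)$-amplifier with at most $2+(h+1)\ln(h/p)$ states per step.

*Proof.* The states are $1$ and the numbers $(p/h)(1+1/h)^i$, $i\ge0$, that lie below $1$. Rounding $y\in[0,1]$ up to this grid gives at most $(1+1/h)y+p/h$.

Start at $p$, and take $\{1\}$ as the target. At state $y$ with $j$ transitions left, use Lemma A.1(i) to choose $Y\in[0,1]$ with
$$\mathbb EY\le y,\qquad\sigma(\Gamma_{j-1}(Y))\ge\big(1-\tfrac1{2h}\big)\Gamma_j(y).$$
Move to $Y$ rounded up. By monotonicity and induction, the iterated risk of the target is at least $(1-\frac1{2h})^h\Gamma_h(p)\ge\Gamma_h(p)/2$.

The mean of $y+p$ grows by a factor of at most $1+1/h$ per transition. So the final state has mean at most $2ep\le6p$, which bounds the probability of the target. ∎

**Lemma C.2 (Planting bandits).** Let $S\ge4$, $m\ge1$ and $h=H-2m\ge1$. Suppose there is an $(h,p,\gamma)$-amplifier with at most $S$ states per step. Then for every $p'\in(0,1]$,
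$$\mathfrak R_\sigma\gtrsim mK\,\gamma\,g(p')\,\Omega_0\Big(\frac{mSA}{Kpp'}\Big).$$

*Proof.* Let $N_0=32Kp/(mSA)$ and $t=1/(4\sqrt{N_0})$. Divide $[0,\theta(p')]$ into $\lceil\theta(p')/t\rceil$ equal intervals. One of them has endpoints $\theta(p_-)<\theta(p_+)$ with
$$G:=g(p_+)-g(p_-)\ge\frac{g(p')}{1+\pi\sqrt{p'}/(2t)}\gtrsim g(p')\,\Omega_0\Big(\frac{mSA}{Kpp'}\Big).$$

*Construction.* The first $h$ transitions follow the amplifier, whatever the actions. At steps $h+1,\dots,h+m$, the states are *wait*, *bad*, *good* and $S-3$ *cells*. Cells at different steps are treated as distinct.

A trajectory that misses the target enters *good*. One that hits it enters a uniformly random cell with probability $1/m$, and *wait* otherwise. From *wait* at step $h+j$, with $j<m$, it enters a uniformly random cell with probability $1/(m-j)$ and otherwise keeps waiting. Conditionally on hitting the target, it thus visits exactly one of the $m(S-3)$ cells, chosen uniformly.

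Each cell has an independent, uniformly random secret action. That action leads to *bad* with probability $p_-$, and every other action does so with probability $p_+$. The remaining probability goes to *good*. Both states are absorbing. The only nonzero cost is a unit cost at *bad* during the last $m$ steps.

*Regret of a policy.* Let $\gamma'\ge\gamma$ be the iterated risk of the target. A cell has value $mg(p_-)$ under its secret action and $mg(p_+)$ otherwise. By homogeneity, $V_1^*=\gamma'mg(p_-)$.

Suppose $\pi$ misses the secret action in a fraction $f$ of the cells. Use $\sigma\ge\mathbb E$ at the waiting states and (R3) at the last transition of the amplifier. This gives $V_1^\pi\ge\gamma'm(g(p_-)+fG)$, so
$$V_1^\pi-V_1^*\ge\gamma mfG. \tag{7}$$

*Indistinguishability.* Fix a cell and the secrets of all other cells. Let $\mathbb P_a$ be the law of the interaction when this cell has secret $a$. Let $\mathbb P_0$ be the law when all its actions use $p_+$. Let $F_a$ be the event that $a$ is played in the cell at most $N_0$ times, and that at most $K/2$ of the policies prescribe $a$ there.

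The expected number of visits to the cell is at most $4Kp/(mS)=AN_0/8$. At most one action is prescribed more than $K/2$ times. Hence
$$\frac1A\sum_a\mathbb P_0(F_a)\ge1-\frac18-\frac1A\ge\frac38.$$

Pre-draw the outcomes of all actions. The event $F_a$ is determined by the first $\lfloor N_0\rfloor$ outcomes of $a$ in this cell, together with independent randomness that has the same law under $\mathbb P_0$ and $\mathbb P_a$. By Lemma D.1,
$$|\mathbb P_a(F_a)-\mathbb P_0(F_a)|\le t\sqrt{N_0}=\tfrac14.$$
Therefore $\frac1A\sum_a\mathbb P_a(F_a)\ge1/8$. In expectation, at least $K/16$ policies miss the secret of this cell. Averaging over cells and applying (7) gives expected regret at least $\gamma mGK/16$. ∎

### C.2 Proof of Theorem 5.4

Let $m=1+\lfloor(H-3)/(2L)\rfloor$ and $h=H-2m$. Then $h\ge1$, $m\gtrsim H/L$ and $(2m-2)L\le H-1$. Set $x=\min\{1,mSA/K\}$.

Delete $2m-2$ steps using Lemma A.2, and then apply Lemma A.1(iii) twice. For some $p,p'\in[x,1]$,
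$$\Omega_{H-1}(x)\le8L^2\,\Omega_{h+1}(x)\le32L^4\,\Gamma_h(p)\,g(p')\,\Omega_0\Big(\frac x{pp'}\Big).$$
The amplifier of Lemma C.1 uses at most $2+H\ln(HK)\le S$ states. Lemmas C.2 and A.1(ii) now give
$$\mathfrak R_\sigma\gtrsim L^{-4}mK\,\Omega_{H-1}(mSA/K)\gtrsim L^{-11/2}HK\,\Omega_{H-1}(HSA/K).\qquad∎$$

### C.3 Proof of Corollary 5.6

The upper bound follows from Theorem 5.3 and Proposition 5.2(a).

For the lower bound, keep $m$, $h$ and $x$ as above. A chain that survives each transition with probability $\alpha$ is a two-state $(h,\alpha^h,1)$-amplifier. Lemma C.2 with $p'=\alpha$ gives
$$\mathfrak R_\sigma\gtrsim mK\,\Omega_0(x\alpha^{-(h+1)}).$$
Let $R=\min\{K,\alpha^{-(H-1)}\}$. Since $h+1\ge(1-1/L)(H-1)$, we have $\alpha^{-(h+1)}\ge R^{1-1/L}\ge R/2$. Since $x\ge1/K$, we also have $\Omega_0(xR)=\Omega_0(x\alpha^{-(H-1)})$. Thus
$$\mathfrak R_\sigma\gtrsim L^{-3/2}\min\Big\{HK,\sqrt{H^3SAK/\alpha^{H-1}}\Big\}.\qquad∎$$

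### C.4 Proof of Corollary 5.7

Apply Lemma C.2 with $m=1$, a deterministic amplifier ($p=\gamma=1$) and $p'=1/K$. This gives $\mathfrak R_\sigma\gtrsim Kg(1/K)$. In particular, regret is linear if $g(0+)>0$.

If $g(0+)=0$, splitting the recursion on the event $\{Y>\sqrt x\}$ gives
$$\Omega_{h+1}(x)\le\Omega_h(\sqrt x)+g(\sqrt x).$$
By induction, $\Omega_h(0+)=0$ for every $h$. Theorem 5.3 with $\delta=1/K$ gives
$$\mathfrak R_\sigma\lesssim H^2K\,\Omega_{H-1}(\iota^3HSA/K)+H=o(K).$$
The two explicit rates follow by inserting Proposition 5.2(c,d), and the bounds on $g$ in its proof, into these upper and lower bounds. ∎

## D Auxiliary Lemmas

**Lemma D.1 (Angles).** Let $\Delta=|\theta(p)-\theta(q)|$.

(i) Both $|\sqrt p-\sqrt q|$ and $|\sqrt{p(1-p)}-\sqrt{q(1-q)}|$ are at most $\Delta$. Also $|p-q|\le2\Delta\sqrt{p(1-p)}+\Delta^2$.

(ii) The Hellinger affinity of Bernoulli($p$) and Bernoulli($q$) is $\cos\Delta\le e^{-\Delta^2/2}$. Their $N$-fold products have total variation distance at most $\Delta\sqrt N$.

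(iii) The mean $\hat p$ of $N$ independent Bernoulli($p$) variables satisfies $\Pr(|\theta(\hat p)-\theta(p)|\ge t)\le2e^{-Nt^2}$.

*Proof.* Part (i) follows from Taylor's theorem for $\sin\theta$, $\frac12\sin2\theta$ and $\sin^2\theta$. In (ii), the affinity is given by the cosine difference formula, and total variation is at most $\sqrt{1-\cos^{2N}\Delta}\le\Delta\sqrt N$. For (iii), Jensen's inequality gives $\mathrm{kl}(q,p)\ge-2\ln\cos\Delta\ge\Delta^2$, and Chernoff's bound applies. ∎

**Lemma D.2.** If $X\in[0,H]$ has tail $q$ and variance $v$, then
$$\int_0^H\sqrt{q(u)(1-q(u))}\,du\le1+\sqrt{v\ln H}.$$

*Proof.* Let $a=\mathbb EX$. The levels with $|u-a|\le1$ contribute at most $1$. Bounding $q(1-q)$ by $q$ above $a$ and by $1-q$ below $a$ gives $\int|u-a|\,q(1-q)\,du\le v/2$. On the remaining levels, $\int|u-a|^{-1}du\le2\ln H$. Apply Cauchy–Schwarz. ∎

**Lemma D.3.** If $X_1,\dots,X_K\in[0,1]$ are adapted to a filtration $(\mathcal F_k)$, then with probability at least $1-\delta$,
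$$\sum_k\mathbb E[X_k\mid\mathcal F_{k-1}]\le2\sum_kX_k+2\ln(1/\delta).$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le k}\big(\frac12\mathbb E[X_i\mid\mathcal F_{i-1}]-X_i\big)$ is a supermartingale. Apply Markov's inequality. ∎
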